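# Area Laws and Exact Representation by Hidden Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Geman, Kehagias and Künsch ([11], [14]) approximate stationary random fields by functions of nearest-neighbor Markov random fields, letting the number of hidden states tend to infinity. We ask when finitely many hidden states give a field *exactly*. In one dimension this question goes back to Blackwell and Koopmans [4], and the obvious necessary condition, finite rank, is not sufficient ([9]). On $\mathbb Z^d$ the obvious necessary condition is an area law: a cube of side $n$ communicates with its exterior through only $O(n^{d-1})$ hidden bits (cf. [18]). We prove two converses, for every $d\ge2$.

The first concerns multiscale fields, which are generated down the tree of dyadic cubes with $b_k$ bits attached to each cube of side $2^k$. Every function of a stationary finite-state Markov field is of this kind, with $b_k=O(2^{k(d-1)})$. Conversely, if $\sum_k b_k2^{-k(d-1)}<\infty$, then every such field is a function of a stationary finite-state Markov field, whatever its entropy and transition probabilities. The series condition is sharp (Theorem 2.1).

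The second concerns stationary fields of zero entropy, observed directly or through invertible memoryless noise. Here the area law is necessary and sufficient: the observed field is hidden Markov if and only if the underlying field has $2^{O(n^{d-1})}$ patterns of side $n$ (Theorem 3.1). In this equivalence the hidden field is not required to be stationary.

Our hidden fields have forbidden patterns, unlike the Gibbs measures of [11]. This cannot be avoided, even by taking relative entropy limits with a fixed number of states (Theorem 4.1).

The passage from Markov fields to multiscale models is due to Luettgen et al. [15]. In the other direction, the closest results are those of Mozes [16] on substitutions and of Barthel, Kliesch and Eisert [2] on hierarchical tensor networks, both with labels of bounded size. Growing messages travel along wires in the tilings of [8], where they are processed by a program. All these constructions use local rules or local weights, and for such representations an area law is known to be insufficient ([7], [10]). We use the fact that the Markov property is weaker than having local weights (cf. [6]).

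## 2 The multiscale case

Throughout, $S=\mathbb Z^d$ with $d\ge2$, state spaces are finite, and logarithms are to base 2. Let $\Lambda_n=\{0,\dots,n-1\}^d$, and let $\partial V$ be the set of sites outside $V$ with a nearest neighbor in $V$.

A field $X$ is *Markov* if, for every finite $V$, $X_V$ and $X_{V^c}$ are conditionally independent given $X_{\partial V}$. A field $Y$ is *hidden Markov* if it has the law of $(f(X_t))_{t\in S}$ for some Markov field $X$ and some function $f$. The representation is *stationary* if $X$ is stationary.

To make a dyadic grid stationary we give it a random origin. Let $\mathbb D$ be the 2-adic integers and let $\omega\in\mathbb D^d$. A *block of level $k$*, or *$k$-block*, is a cube $t+\Lambda_{2^k}$ with $t\equiv\omega \pmod{2^k}$. For $k\ge1$ it splits into $2^d$ children. A *labeling* $U$ gives each $k$-block $B$ a label $U_B\in\{0,1\}^{b_k}$.

Consider a shift-invariant law for $(\omega,U)$ with the following property. There are transition kernels $Q_k$, $k\ge1$, such that for each $k$-block $B$, given $\omega$ and the labels of all blocks not properly contained in $B$, the labels of the children of $B$ have joint law $Q_k(\cdot\,|\,U_B)$. Any field $Y_t=g(U_{\{t\}})$ is then called a *multiscale field with sizes $(b_k)$*. By shift invariance, $\omega$ has the Haar distribution.

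**Theorem 2.1** *Let $d\ge2$.*

*(i) If*
$$\sum_{k}b_k\,2^{-k(d-1)}<\infty, \tag{1}$$
*then every multiscale field with sizes $(b_k)$ has a stationary hidden Markov representation.*

*(ii) Let $b_k$ be positive integers with $b_k2^{-k(d-1)}$ nonincreasing. If (1) fails, then some multiscale field with sizes $(b_k)$ has no hidden Markov representation, stationary or otherwise.*

*(iii) Every field with a stationary hidden Markov representation is a multiscale field with $b_k=O(2^{k(d-1)})$.*

Part (i) gives a criterion involving only the law of $Y$. Let $\kappa(n)$ be the number of distinct conditional laws of $Y_{\Lambda_n^c}$ given $Y_{\Lambda_n}=y$, as $y$ runs over the patterns of positive probability.

**Corollary 2.2** *A stationary field with $\sum_k2^{-k(d-1)}\log\kappa(2^k)<\infty$ has a stationary hidden Markov representation.*

**Remarks.**

1. By (i) and (iii), $O(n^{d-1})$ bits per block of side $n$ are necessary for a stationary representation, and $O(n^{d-1}/(\log n)^{1+\epsilon})$ bits are sufficient. By (ii), label sizes alone cannot close this gap.

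2. Quadtree models such as those of [5] have bounded labels. The theorem allows far larger ones, with arbitrary kernels. A hidden Markov field with finitely many states can therefore have infinitely many free parameters.

3. Since $\kappa(n)$ is at most the number of patterns on $\Lambda_n$, the corollary covers every stationary field with polynomially many patterns. No computability assumption is needed.

### 2.1 Two basic lemmas

The first lemma is a test for the Markov property. The exchange it uses is familiar from disagreement percolation ([3]).

**Lemma 2.1.1** *Let $X$ and $X'$ be independent with the same law. For finite nonempty $V$, exchange $X_V$ with $X'_V$ if $X_{\partial V}=X'_{\partial V}$, and do nothing otherwise. If this preserves the law of $(X,X')$ for every $V$, then $X$ is Markov.*

*Proof.* Take patterns $a,a'$ on $V$, $b$ on $\partial V$, and $c,c'$ on a finite set disjoint from both. By hypothesis,
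$$P(a,b,c)P(a',b,c')=P(a',b,c)P(a,b,c').$$
Summing over $a'$ and $c'$ gives $P(a,b,c)P(b)=P(b,c)P(a,b)$. □

For the second lemma we regroup the labels. Given a level $k_0$, define the *message* $M_B$ of a $k$-block as follows. If $k=k_0$, it lists the labels of $B$ and of all its sub-blocks. If $k>k_0$, it lists the labels of $B$ and of its children, and so has
$$\beta_k=b_k+2^db_{k-1}$$
bits. Labelings correspond to families of messages that are *consistent*, meaning that each child and its parent report the same label for the child.

**Lemma 2.1.2** *Assume (1). There are a level $k_0$ and a measurable, shift-equivariant map $(\omega,U)\mapsto x$ into configurations with a finite state space, such that $U_{\{t\}}$ is a function of $x_t$ and the following holds.*

*Let $x,x'$ come from $(\omega,U),(\omega',U')$ with $\omega\ne\omega'$, and let $j$ be the largest integer with $\omega\equiv\omega'\pmod{2^j}$. Suppose $x_{\partial V}=x'_{\partial V}$ for a finite nonempty $V$. Then $j\ge k_0$, and the pair determines a set $\mathcal S$ of blocks meeting $V$, with levels in $[k_0,j)$, such that:*

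*(a) a parent or child (of level at least $k_0$) of a member of $\mathcal S$ either belongs to $\mathcal S$ or has the same message in both labelings;*

*(b) exchanging $M_B$ with $M'_B$ for all $B\in\mathcal S$ exchanges $x_V$ with $x'_V$, and changes neither configuration outside $V$;*

*(c) the exchanged pair determines the same set $\mathcal S$.*

The two grids have the same blocks at all levels up to $j$, so the exchange makes sense. It preserves consistency by (a): if exactly one member of a parent–child pair is in $\mathcal S$, the label they share is the same in both labelings.

We deduce Theorem 2.1 (i). Let $X,X'$ be the images of two independent copies of $(\omega,U)$. They are stationary, and $\omega\neq\omega'$ almost surely. Fix $V$ and condition on $\omega,\omega'$. If $j\le k_0$, the exchange of Lemma 2.1.1 does nothing.

Otherwise let $\mathcal B$ be the finite set of blocks, with levels in $[k_0,j)$, that lie in $j$-blocks meeting $V$. Condition also on all messages outside $\mathcal B$, in both copies. Reveal the remaining labels from the top down. Each consistent pair of assignments on $\mathcal B$ then has probability
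$$\prod_{B\in\mathcal B}\rho(M_B)\,\rho(M'_B). \tag{2}$$
Here $\rho(M_B)$ is the $Q_k$-probability of the children's labels given $U_B$ when $k>k_0$. When $k=k_0$, it is the product of these probabilities over $B$ and its sub-blocks of positive level.

By (b) and (c), the exchange of Lemma 2.1.1 is induced by an involution of this finite set of pairs. The involution only permutes the factors in (2), so it preserves the conditional law. Hence $X$ is Markov, and $Y_t$ is a function of $X_t$. □

### 2.2 Proof of Lemma 2.1.2

We write each message on lines running across its block. The code is chosen so that any change of message changes a *connected* set of sites, and so that the sets belonging to a parent and a child intersect. A *line* of a block means a maximal segment in it parallel to a coordinate axis.

**Codes.** Let $\eta=1/(2d)$, and fix a finite field $F$ with $|F|^{\eta/2}>2$. Call a nonempty finite family of vectors in $F^m$ *spread* if every nonzero linear functional vanishes on less than a fraction $\eta$ of it.

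A spread family of $n$ vectors exists whenever $m\le\eta n/2$, because a random family fails with probability at most $|F|^m2^n|F|^{-\eta n}<1$. Disjoint unions of spread families are spread. Fixing one argument at a time, and using $(1-\eta)^{d-1}>1/2$, gives:

(∗) *A nonzero multilinear form in at most $d-1$ arguments is nonzero on more than half of any product of spread families.*

**Room for the lines.** By (1), the numbers
$$\theta_k=(16/\eta)^{d-1}(\beta_{k-1}+\beta_k)2^{-k(d-1)}+2^{-k/2}$$
are summable. Choose $k_0\ge3$ with $\sum_{k>k_0}\theta_k\le1/2$. For $k>k_0$ let $s_k$ be the power of 2 with $\theta_k\le1/s_k<2\theta_k$. Since $\sum1/s_k\le1$, Kraft's construction of prefix codes gives pairwise disjoint residue classes $P_k\subset\mathbb D$, with $P_k$ of modulus $s_k$. Put
$$L_k=P_k\cup P_{k+1},\qquad \sigma_k=\max(s_k,s_{k+1}).$$
The set $L_k$ has period $\sigma_k\le2^{(k+1)/2}$, which divides $2^{k-1}$. Also $L_k\cap L_{k'}=\emptyset$ if $|k-k'|\ge2$.

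Let $m_k=\lfloor\eta2^{k-2}/\sigma_k\rfloor$ and $r_k=\lfloor\eta2^{k-2}\rfloor$. We take $k_0$ large enough that these are positive for all $k>k_0$. Then
$$m_kr_k^{d-2}\ge(\eta/8)^{d-1}2^{k(d-1)}\min(\theta_k,\theta_{k+1})\ge\beta_k .$$
We may therefore fix an injection $M\mapsto T_M$ from messages of level $k$ into multilinear forms on $F^{m_k}\times(F^{r_k})^{d-2}$.

Identify residues modulo $2^k$ with $\{0,\dots,2^k-1\}$, and divide this interval into its two halves. Choose functions $g_1,\dots,g_{d-1}$ on it, depending on $k$, as follows.

- The function $g_1$ takes values in $F^{m_k}$ and vanishes off $L_k$. It is spread on each of the four intersections of a half with $P_k$ or $P_{k+1}$.
- The functions $g_2,\dots,g_{d-1}$ take values in $F^{r_k}$ and are spread on each half.

**The hidden state.** Write $u=t-\omega$. If $t$ lies in a $k$-block $B$ with $k>k_0$, set
$$w^B_d(t)=T_{M_B}\big(g_1(u_1),\dots,g_{d-1}(u_{d-1})\big).$$
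For $i<d$, define $w_i^B(t)$ by the same formula with $u_i$ replaced by $u_d$. Each $w_i^B$ is constant on the lines of $B$ in direction $i$.

Give each site $2d$ registers, indexed by a direction $i$ and a parity. Level $k$ *owns* the register $(i,k\bmod2)$ at $t$ if $u_1\in L_k$ (when $i\ge2$), or if $u_d\in L_k$ (when $i=1$). A register has at most one owner, and ownership is constant along direction $i$. Where level $k$ does not own the register, $w_i^B(t)=0$. An owned register holds its owner's value $w_i^B(t)$, and any other register holds 0.

For $a\in\mathbb D$, let $\tau(a)$ be the binary digit just above the lowest nonzero digit, with $\tau(0)=0$. The state $x_t$ consists of:

1. $u\bmod 2^{k_0}$ and the message of the $k_0$-block containing $t$;
2. the bits $\tau(u_i)$, $\tau(u_i+u_l)$ and $\tau(u_i+u_l+1)$, for all $i\ne l$;
3. the contents of the registers.

The state space is finite, the map is equivariant, and item 1 determines $U_{\{t\}}$.

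Now take $x,x'$ as in the lemma, and let $\Delta=\{t:x_t\ne x'_t\}$. If $j<k_0$, item 1 gives $\Delta=S$, contrary to the hypothesis. So $j\ge k_0$.

For a block $B$ of level in $[k_0,j]$ with $M_B\ne M_B'$, let $C(B)$ be the set of sites where its contributions to $x$ and $x'$ differ. At level $k_0$ this is all of $B$. At higher levels it is the set where some $w_i^B$ differs. A level $k\le j$ owns the same registers in both configurations, so $C(B)\subset\Delta$. We make three observations.

**O1.** *$C(B)$ is connected and contains a line of $B$.*

This is clear at level $k_0$. At a level $k>k_0$, let $T=T_{M_B}-T_{M'_B}\neq0$, and let $A$ be the set of $a\in\{0,\dots,2^k-1\}^{d-1}$ with
$$T(g_1(a_1),\dots,g_{d-1}(a_{d-1}))\ne0.$$
It is nonempty by (∗). Each $a\in A$ gives $d$ lines in $C(B)$. One is the line in direction $d$ over $a$. For each $i<d$ there is also the line in direction $i$ with $u_d=a_i$ and $u_l=a_l$ for $l\ne i,d$. These lines make up $C(B)$.

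The line in direction $i$ given by $a$ crosses the line in direction $d$ over every $a'$ that agrees with $a$ off coordinate $i$, including $a$ itself. So it suffices to show that $A$ is connected under changes of one coordinate.

We use induction on the number of arguments, the case of one argument being trivial. Each nonempty slice of $A$ with the first coordinate fixed is connected by induction. By (∗), it fills more than half of the range of the remaining coordinates. Two nonempty slices therefore have a value of those coordinates in common, and one change joins them.

**O2.** *If $B_1$ is a child of $B$ and both $C(B_1)$ and $C(B)$ are defined, then they intersect.*

Let $B$ have level $k$. Consider the lines of $B_1$ in direction $d$ with $u_1\in P_k$. By (∗), more than half of them lie in $C(B)$. More than half also lie in $C(B_1)$. This is trivial if $k-1=k_0$, and otherwise follows from (∗), because $P_k$ is one of the two classes forming $L_{k-1}$.

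**O3.** *Every line of a $j$-block meets an infinite component of $\Delta$. At a site in a finite component of $\Delta$, the two states differ only in the contributions of blocks of level at most $j$.*

A difference in item 2 persists on a whole hyperplane $\{t_i=c\}$, or on a whole set $\{t_i+t_l\in\{c,c+1\}\}$. Both are connected and infinite.

Suppose $a-a'$ is an odd multiple of $2^j$ and $a\equiv2^{j-1}\pmod{2^j}$. Then $\tau(a)\ne\tau(a')$. Take a line of a $j$-block in direction $i$. If $\omega_i-\omega_i'$ is an odd multiple of $2^j$, use $a=u_i$. Otherwise some $\omega_l-\omega'_l$ with $l\neq i$ is such a multiple, and we use $a=u_i+u_l$. In both cases $a$ runs through all residues modulo $2^j$ along the line. So item 2 differs somewhere on the line, which proves the first assertion.

Finally, consider a register of direction $i$ that is owned by no level $k\le j$. In each configuration its content is constant along the line of the $j$-block in that direction. If it differs at one site, that whole line lies in $\Delta$, and hence in an infinite component. This proves O3.

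**Conclusion.** Since $\Delta$ misses $\partial V$, each component of $\Delta$ lies inside $V$ or is disjoint from it. By O1 the same holds for each $C(B)$. Let $\mathcal S$ consist of the blocks for which $C(B)$ is defined and contained in $V$.

By O1 and O3, no $j$-block belongs to $\mathcal S$. Property (a) follows from O2. The exchange alters the configurations only on the sets $C(B)$ with $B\in\mathcal S$, and by O3 these blocks account for every difference in $V$. This gives (b). No set $C(B)$ is altered by the exchange, which gives (c). □

### 2.3 Proof of the remaining statements

*Theorem 2.1 (ii).* Define $Q_k$ as follows. Two fixed children, adjacent in direction $e_1$, receive the same string of $b_{k-1}$ fresh fair bits. Call these the *shared bits* of the block. The other children receive the $b_k$ bits of the parent's label in fixed places, and fresh fair bits in all remaining places. There is enough room, since
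$$b_k\le2^{d-1}b_{k-1}\le(2^d-2)b_{k-1}.$$
A uniform parent has uniform children. Kolmogorov's theorem therefore gives a multiscale field with $\omega$ Haar distributed and every label uniform. Put $Y_t=U_{\{t\}}$.

Each bit of a label is passed down to one site, at a fixed position in its block. So a shared bit of a $k$-block is displayed at two sites $t$ and $t+2^{k-1}e_1$.

Fix $K$, let $n\ge2^K$, and write $\Lambda=\Lambda_n$. For $k\le K$, exactly $2^kn^{d-1}$ pairs of this form have just one site in $\Lambda$. The $k$-blocks have density $2^{-kd}$. Given $\omega\bmod2^K$, the shared bits of levels at most $K$ are independent and fair, and their locations are known. Those displayed on both sides are functions of both $Y_\Lambda$ and $Y_{\Lambda^c}$. The conditioning changes mutual information by at most $Kd$, so
$$I(Y_\Lambda;Y_{\Lambda^c})\ge n^{d-1}\sum_{k=1}^Kb_{k-1}2^{-k(d-1)}-Kd .$$
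A representation with $N$ states would give
$$I(Y_\Lambda;Y_{\Lambda^c})\le H(X_{\partial\Lambda})\le2dn^{d-1}\log N.$$
Letting $n\to\infty$ and then $K\to\infty$ would yield (1). □

*Theorem 2.1 (iii).* We follow [15]. Take $\omega$ independent of the hidden field $X$. Let $U_B$ record $X$ on the sites of $B$ that have a neighbor outside $B$. This takes $O(2^{k(d-1)})$ bits. The labels of blocks not properly contained in $B$ involve no other sites of $B$. By the Markov property, the conditional law of $X_B$ given those labels depends only on $U_B$. By stationarity it does not depend on the location of $B$. □

*Corollary 2.2.* Call two patterns on a cube equivalent if they give the same conditional law outside it. Take $\omega$ independent of $Y$. Put $U_{\{t\}}=Y_t$, and for larger blocks let $U_B$ be the class of $Y_B$. Then $Y_B$ and $Y_{B^c}$ are independent given $U_B$.

Replacing $Y_B$ by an equivalent pattern does not change the class of any larger block. Hence the labels of blocks not properly contained in $B$ are functions of $(U_B,Y_{B^c})$. So $Y$ is a multiscale field with $b_k=\lceil\log\kappa(2^k)\rceil$ for $k\ge1$, and Theorem 2.1 (i) applies. □

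## 3 The zero-entropy case

### 3.1 Main result

The counterexample in Theorem 2.1 (ii) introduces fresh randomness at every scale. When the entropy is zero, all scales can use the same lines, and the series condition disappears.

Let $Z$ be a stationary field with zero specific entropy, and let $p(n)$ be the number of patterns on $\Lambda_n$ that have positive probability. Let $Y$, with state space $E$, be obtained by passing each $Z_t$ independently through a channel $\Gamma(z,y)$. We assume that the rows of $\Gamma$ are linearly independent. This includes $Y=Z$, and also binary symmetric noise with any error probability other than $1/2$.

**Theorem 3.1** *Let $d\geq 2$, and let $Z$ and $Y$ be as above. Then $Y$ is hidden Markov, with a hidden field that is not required to be stationary, if and only if*
$$\alpha=\sup_n\frac{\log p(n)}{n^{d-1}}<\infty .$$
*In that case the least number $N$ of hidden states satisfies*
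$$\frac{\alpha}{2d}\le\log N\le c_d(1+\alpha)+\log|E|,$$
*where $c_d$ depends only on $d$. If $\sum_k2^{-k(d-1)}\log p(2^k)<\infty$, there is also a stationary representation, possibly with more states.*

We do not know whether $\alpha<\infty$ alone gives a stationary representation.

### 3.2 Two basic lemmas

Let $\Sigma$ be the support of the law of $Z$. For finite $G\subset S$, let $b(G)$ be the number of bonds joining $G$ to $G^c$. The first lemma extends the area law from cubes to all shapes. It is a lattice form of Gustin's boxing inequality [12].

**Lemma 3.2.1** *The configurations in $\Sigma$ show at most $2^{\alpha'b(G)}$ patterns on $G$, where $\alpha'=2^{d+2}\alpha$.*

For the second lemma, identify the symbols occurring in $Z$ with elements of a finite field $F_q$. Direct each bond from $t$ to $t+e_i$, and place a variable in $F_q$ on it. Let $\mathrm{in}_t,\mathrm{out}_t\in F_q^d$ list the variables entering and leaving $t$. Given $d\times(d+1)$ matrices $A_t$, a *solution* is a configuration $x_t=(z_t,\mathrm{in}_t,\mathrm{out}_t)$ with $z\in\Sigma$ and
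$$\mathrm{out}_t=A_t(\mathrm{in}_t,z_t)\qquad(t\in S). \tag{3}$$

**Lemma 3.2.2** *If $\alpha<\infty$, there are a prime power $q$ with $\log q\le c'_d(1+\alpha)$ and matrices $(A_t)_{t\in S}$ such that, for every finite $V$, two solutions that agree on $\partial V$ agree on $V$.*

We now prove the theorem.

*Sufficiency.* The directed lattice has no cycles, so (3) can be solved on any finite set. By compactness every $z\in\Sigma$ has a solution. Take the lexicographically first one, for some enumeration of the bonds; it is a measurable function of $z$.

Applied to $Z$, this gives a field $X$ in which $X_V$ is a function of $X_{\partial V}$. Such a field is Markov. Attaching conditionally independent channel outputs preserves the Markov property. So $(X_t,Y_t)$ represents $Y$ with at most $q^{2d+1}|E|$ states.

For the last assertion of the theorem, apply Corollary 2.2 to $Z$ and attach the channel outputs in the same way.

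*Necessity.* Let $\Lambda=\Lambda_n$. Tile a large cube by translates of $\Lambda$. The chain rule shows that $H(Z_\Lambda|Z_{\Lambda^c})$ is at most $n^d$ times the specific entropy, so it is zero. Hence the $p(n)$ nonzero measures
$$P(Z_\Lambda=z,\ Z_{\Lambda^c}\in\cdot\,)$$
are mutually singular, and in particular linearly independent.

The matrix $\Gamma$ has a right inverse. Applying it on finite subsets of $\Lambda^c$ shows that the $p(n)$ measures $\nu_z=P(Z_\Lambda=z,\ Y_{\Lambda^c}\in\cdot\,)$ are also linearly independent. Applying it on $\Lambda$ shows that each $\nu_z$ is a linear combination of the measures $P(Y_\Lambda=y,\ Y_{\Lambda^c}\in\cdot\,)$.

If $Y$ is a function of a Markov field $X$ with $N$ states, these last measures lie in the span of the conditional laws of $Y_{\Lambda^c}$ given $X_{\partial\Lambda}$. Therefore $p(n)\le N^{2dn^{d-1}}$. □

### 3.3 Proof of the first basic lemma

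For $t\in G$, take the largest standard dyadic cube containing $t$ in which $G$ has density at least $1/2$, and pass to its parent. The density of $G$ in the parent lies in $[2^{-d-1},1/2)$. The maximal cubes among these parents are disjoint and cover $G$. Let their sides be $n_1,n_2,\dots$.

In one of these cubes, of side $n$, join each site of $G$ to each site outside $G$ by a path that adjusts the coordinates in order. There are at least $2^{-d-2}n^{2d}$ paths, each using a bond from $G$ to $G^c$ inside the cube. A given bond lies on at most $n^{d+1}$ paths. Hence
$$\sum_in_i^{d-1}\le2^{d+2}b(G).$$
The number of patterns on $G$ is at most $\prod_ip(n_i)\le2^{\alpha'b(G)}$. □

### 3.4 Proof of the second basic lemma

We choose the matrices independently and uniformly, as in random linear network coding ([13]). Infinitely many failures must be avoided at once. For this we use a counting induction in the style of Rosenfeld [17].

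Call a finite nonempty set $G$ *solid* if $G$ and $G^c$ are connected. We need the Peierls bound (see e.g. [1]): there is $K=K(d)$ such that at most $K^b$ solid sets with $b(G)=b$ contain a given site.

Let $R(G)$ be the set of sites of $G$ from which a directed bond leaves $G$. Half of the boundary bonds leave $G$, so $|R(G)|\ge b(G)/(2d)$.

Let $G$ be solid, and let $\xi$ be the difference of two patterns of $\Sigma$ on $G$. Solve (3) on $G$ with $\xi$ in place of $z$ and with zeros on all bonds entering $G$. Write $v_t=(\mathrm{in}_t,\xi_t)$. Let $\mathcal E(G,\xi)$ be the event that $v_t\ne0$ for all $t\in R(G)$, and yet every bond leaving $G$ carries zero. This event depends only on the matrices in $G$.

*It suffices to avoid all these events.* Suppose two solutions agree on $\partial V$ but not on $V$. Their set of disagreement then has a finite component $D$. Add to $D$ the finite components of its complement, obtaining a solid set $G$.

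Every boundary bond of $G$ joins a site of $D$ to a site of agreement. So the difference of the two solutions vanishes on these bonds. It satisfies (3) on $G$ by linearity. At $t\in R(G)\subset D$ we have $v_t\ne0$, since otherwise the whole states at $t$ would agree. Thus some $\mathcal E(G,\xi)$ occurs.

*Each event is unlikely.* We claim that
$$P\big(\mathcal E(G,\xi)\,\big|\,A_t,\ t\notin R(G)\big)\le q^{-|R(G)|}. \tag{4}$$
Reveal the matrices in $R(G)$ in increasing order of $t_1+\dots+t_d$. When $t$ is reached, $v_t$ is already determined. If $v_t\neq0$, then $A_tv_t$ is uniform on $F_q^d$, so a specified leaving bond carries zero with probability $1/q$. This proves (4).

Choose a prime power $q\ge\max(2,p(1))$ so large that
$$\sum_{b\ge1}K^b\,4^{\alpha'b}\,(2/q)^{b/(2d)}\le\frac12 . \tag{5}$$
This is possible with $\log q\le c'_d(1+\alpha)$.

For finite $W$, let $\gamma(W)$ be the probability that no event $\mathcal E(G,\xi)$ with $G\subset W$ occurs. We show by induction on $|W|$ that
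$$\gamma(W)\ge\tfrac12\gamma(W\setminus\{t\})\qquad\text{for all }t\in W. \tag{6}$$

Put $W'=W\setminus\{t\}$. Suppose no event occurs within $W'$, but one occurs within $W$. Then some $\mathcal E(G,\xi)$ with $t\in G\subset W$ occurs, and no event occurs within $W'\setminus R(G)$. The latter condition does not involve the matrices in $R(G)$. By (4),
$$\gamma(W')-\gamma(W)\le\sum_{(G,\xi):\ t\in G\subset W}q^{-|R(G)|}\,\gamma(W'\setminus R(G)).$$
The induction hypothesis gives $\gamma(W'\setminus R(G))\le2^{|R(G)|}\gamma(W')$. By Lemma 3.2.1 there are at most $4^{\alpha'b(G)}$ choices of $\xi$. The Peierls bound and (5) now bound the sum by $\gamma(W')/2$, which proves (6).

Hence $\gamma(W)>0$ for every finite $W$. By compactness, some choice of $(A_t)_{t\in S}$ avoids all the events. □

## 4 Hidden Gibbs measures

The estimator of [11] uses hidden Gibbs measures for finite, shift-invariant nearest-neighbor potentials. Its error is measured by the specific relative entropy
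$$h(\mu,\mu')=\liminf_n n^{-d}\,E_\mu\log\frac{\mu(Z_{\Lambda_n})}{\mu'(Z_{\Lambda_n})}.$$
Let $\mathcal H_N$ be the set of binary hidden Gibbs laws of this kind with $N$ states. We allow any hiding function and place no bound on the potential.

In one dimension, a binary function of a stationary $N$-state chain is a limit of laws in $\mathcal H_N$ in this sense, as one sees by perturbing the transition matrix. In higher dimensions no fixed $N$ need suffice.

**Theorem 4.1** *For $d\ge2$ there is an ergodic binary field, with a stationary hidden Markov representation, whose law $\mu$ satisfies*
$$\inf_{\mu'\in\mathcal H_N}h(\mu,\mu')>0\qquad\text{for every }N.$$

*Proof.* The construction uses few patterns, each of them hard to describe, as in [7].

For $z\in\{0,1\}^{\Lambda_n}$, let $\psi_N(z)$ be the supremum of the Gibbs conditional probability of observing $z$ on $\Lambda_n$. The supremum is over all $N$-state potentials, hiding functions and hidden boundary conditions.

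Fix a boundary condition, and classify hidden configurations by their counts of states and of ordered neighboring pairs in each direction. Configurations in one class have equal probability under every potential. So each has probability at most the reciprocal of the size of its class. Summing over configurations, boundary conditions and hiding functions gives
$$\sum_z\psi_N(z)\le2^N N^{2dn^{d-1}}(2n^d+1)^{N+dN^2}\le2^{cN^2n^{d-1}},$$
with $c=c(d)$. Hence at most $2^{1+cN^2n^{d-1}}$ patterns have $\psi_N(z)>1/2$.

Let $\ell_N=\ell_{N-1}^{d+1}$, with $\ell_0$ so large that $\ell_{N-1}\ge cN^2+2$ for all $N\ge1$. Start with two distinct binary patterns of side $\ell_0$, called 0-tiles. Given two distinct $(N-1)$-tiles, we can fill a cube of side $\ell_N$ with them in
$$2^{(\ell_N/\ell_{N-1})^d}=2^{\ell_{N-1}\ell_N^{d-1}}$$
ways. At least two of the resulting patterns have $\psi_N\le1/2$. Take two such patterns as the $N$-tiles.

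Consider the configurations that, for every $N$, are arrays of $N$-tiles on some translate of $\ell_N\mathbb Z^d$. They form a nonempty compact shift-invariant set. Let $\mu$ be an ergodic measure on it. For $\ell_{N-1}\le n<\ell_N$,
$$p(n)\le2^{2^d}\ell_N^d\le2^{2^d}n^{d(d+1)}.$$
So $\mu$ has zero entropy, and by Corollary 2.2 it has a stationary hidden Markov representation.

Fix $N$. Every pattern of $\mu$ on $\Lambda_n$ contains at least $(1-o(1))\,n^d/(2\ell_N)^d$ disjoint, pairwise nonadjacent $N$-tiles. Under $\mu'\in\mathcal H_N$, condition on the hidden field outside these tiles. The tiles become independent, and each shows its prescribed pattern with probability at most $1/2$. Since $\mu$ has zero entropy, $h(\mu,\mu')\ge(2\ell_N)^{-d}$. □
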